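# Lower bounds and exact rates for data sharpening in nonparametric regression with arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sharpening reduces the bias of the Nadaraya–Watson estimator when the design density is smooth. We study what it can achieve when the design in $[0,1]$ is arbitrary and squared error is averaged over the design points. For compactly supported symmetric unimodal kernels, we construct designs on which the three sharpened estimators of Yao and Lee (2009), however tuned, cannot estimate a straight line at a rate faster than $n^{-2/3}$. This rate is available without sharpening. If the responses are sharpened repeatedly, with nonnegative parameters that satisfy a stability condition and have total at most $t=o(n)$, the lower bound becomes $n^{-2/3}t^{-1/3}$. For the risk at a fixed smooth function, this bound does not need compact support. For the Student kernel $(1+x^2)^{-3}$ and parameters fixed in advance, we find the exact order of the best worst-case risk after $k$ passes. With two bounded derivatives, the number of passes needed to reach the rate $n^{-4/5}$ is of exact order $n^{2/5}\log^2n$ for sharpening parameters in $[0,1]$, and $n^{1/5}\log n$ for unrestricted parameters.

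## 1. Introduction

Data sharpening alters the observations before a simple estimator is applied to them. Choi et al. (2000) introduced it to nonparametric regression, where one may move the design points, the responses, or both. Moving the responses is the twicing of Tukey (1977), and doing so repeatedly is $L_2$ boosting (Bühlmann and Yu, 2003; Di Marzio and Taylor, 2008). Recent uses of repeated sharpening include Chang and Braun (2026) and Du et al. (2026).

Yao and Lee (2009) added a sharpening parameter $\alpha\in[0,1]$ and a second bandwidth to the sharpened Nadaraya–Watson estimators. Under conditions of the type in Li (1987), they proved that unbiased risk estimation attains the smallest loss over a grid of parameter values, for any sequence of design points. Their simulations also suggested that sharpening removes the bias advantage of local linear regression. This leaves open how small the best loss is, and how much more could be gained by repeating the sharpening step or enlarging the range of $\alpha$.

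In this article we answer these questions in the worst case over designs. Our first two results are lower bounds that allow the parameters to be tuned with knowledge of the regression function. For compactly supported kernels there are designs on which all three estimators have loss at least $cn^{-2/3}$ at $g(x)=x$, where local linear regression has no bias. For repeated stable sharpening of the responses with total amount at most $t$, the bound is $cn^{-2/3}t^{-1/3}$. At a different smooth function, this bound holds for the risk with any symmetric unimodal kernel.

Our third result shows that these exponents are sharp. For a Student kernel, parameters fixed in advance, and functions with $s\ge2$ bounded derivatives, the best worst-case risk after $k$ passes has order

$$n^{-2s/(2s+1)}+\Big\{\frac{\log^2(ek)}{n^2k}\Big\}^{1/3}\qquad\text{or}\qquad n^{-2s/(2s+1)}+\Big\{\frac{\log^2(ek)}{n^2k^2}\Big\}^{1/3},$$

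according as the sharpening parameters lie in $[0,1]$ or in $\mathbb R$. The restriction to $[0,1]$ therefore squares the number of passes that is needed.

The closest earlier work is Park et al. (2009). They showed that a fixed number of passes attains the rate $n^{-2s/(2s+1)}$ at interior points, if the design density is bounded below and has smoothness $s-1$. Our results quantify the cost of dropping these conditions. The sensitivity of the unsharpened estimator to the design is classical (Fan, 1992). Sufficient numbers of iterations for boosted splines were given by Bühlmann and Yu (2003), and by Cornillon et al. (2011) for quasi-uniform multivariate designs. Cornillon et al. (2008) related convergence of the kernel iteration to positive definiteness. We know of no published lower bound on the risk of the sharpened Nadaraya–Watson estimator in terms of the number of passes.

The square-root saving from Chebyshev-type iterations, and its optimality, are well known for symmetric operators (Engl et al., 1996; Pagliana and Rosasco, 2019), and we borrow that idea. The Nadaraya–Watson matrix, however, is symmetric only in a norm whose weights can differ by a factor of order $n$. Most of the work in our upper bound goes into removing those weights uniformly over designs.

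Section 2 defines the estimators. The lower bounds are stated in Section 3 and the exact rates in Section 4. Section 5 concludes, and the proofs are collected in Appendix A.

## 2. Repeated data-sharpening estimators

We condition on a design $\mathscr X_n=(X_1,\dots,X_n)\in[0,1]^n$, in which ties are allowed, and observe

$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Write $\mathbf Y$ and $\mathbf g$ for the vectors of the $Y_i$ and the $g(X_i)$.

Throughout, the kernel $K$ is bounded, even, nonnegative and nonincreasing on $[0,\infty)$, with $0<\int K<\infty$. After rescaling we may assume that $K(0)=1$ and $\kappa=K(1/2)>0$, and that a compactly supported $K$ vanishes outside $[-1,1]$. The Nadaraya–Watson matrix $W$ with bandwidth $h$ has entries

$$W_{ij}=\frac1{D_i}K\Big(\frac{X_i-X_j}h\Big),\qquad D_i=\sum_{j=1}^nK\Big(\frac{X_i-X_j}h\Big).$$

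*Sharpening the responses:* A *schedule* is a vector $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ of sharpening parameters. Starting from $\widetilde{\mathbf Y}^{(0)}=\mathbf Y$, pass $j$ computes

$$\widetilde{\mathbf Y}^{(j)}=\widetilde{\mathbf Y}^{(j-1)}+\alpha_j\big(\mathbf Y-W\widetilde{\mathbf Y}^{(j-1)}\big).$$

The estimator is $\tilde{\mathbf g}^Y=W\widetilde{\mathbf Y}^{(k)}$. Each pass multiplies the residual by $I-\alpha_jW$, so

$$\tilde{\mathbf g}^Y=\{I-r(W)\}\mathbf Y,\qquad r(\lambda)=(1-\lambda)q(\lambda),\qquad q(\lambda)=\prod_{j=1}^k(1-\alpha_j\lambda).\tag{1}$$

The $Y$-only estimator of Yao and Lee (2009) is the case $k=1$, $\alpha_1\in[0,1]$. As in their paper, the loss and the risk are

$$L_Y(h,\boldsymbol\alpha)=n^{-1}\|\tilde{\mathbf g}^Y-\mathbf g\|^2,\qquad R_Y(h,\boldsymbol\alpha)=E\,L_Y(h,\boldsymbol\alpha).$$

*Sharpening the design:* Let $\widehat X_j$ be the Nadaraya–Watson average of $X_1,\dots,X_n$ at $X_j$, computed with a second bandwidth $h_x$. Put

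$$\widetilde W_{ij}=\frac{K\{(X_i-\widehat X_j)/h\}}{\sum_lK\{(X_i-\widehat X_l)/h\}},\qquad\tilde{\mathbf g}=\widetilde W\{(1+\alpha)I-\alpha W\}\mathbf Y,\qquad0\le\alpha\le1.\tag{2}$$

This is the $X$-and-$Y$ estimator, and $\alpha=0$ gives the $X$-only estimator. Its loss is $L(h_x,h,\alpha)=n^{-1}\|\tilde{\mathbf g}-\mathbf g\|^2$. Bandwidths for which a denominator in (2) vanishes are excluded.

*Stable schedules:* We call a schedule *stable* if all $\alpha_j\ge0$ and $|q|\le1$ on $[0,1]$. The second condition says that sharpening does not enlarge the bias along an eigenvector of $W$ with nonnegative eigenvalue. The *total amount of sharpening* is

$$T=T(\boldsymbol\alpha)=1+\alpha_1+\dots+\alpha_k.$$

Every $\boldsymbol\alpha\in[0,1]^k$ is stable and has $T\le k+1$. Every stable schedule of length $k$ has $T=1-q'(0)\le2k^2+1$, by Markov's polynomial inequality.

## 3. Lower bounds for any parameter selection

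The first theorem bounds the smallest realized loss. It therefore applies to every data-driven choice of the parameters in its range, including unbiased risk estimation.

**Theorem 1.** *Let $K$ have compact support and let $g(x)=x$. There is $c>0$, depending only on $K$ and $\sigma$, with the following property. For every sequence $t_n\ge2$ with $t_n=o(n)$, there are designs $\mathscr X_n$ such that*

$$P\Big\{\inf_{h,\boldsymbol\alpha}L_Y(h,\boldsymbol\alpha)\ge c\,n^{-2/3}t_n^{-1/3}\Big\}\to1.\tag{3}$$

*The infimum is over all $h>0$ and all stable schedules, of any length, with $T(\boldsymbol\alpha)\le t_n$. For $t_n=2$ the same designs also satisfy*

$$P\Big\{\inf_{h_x,h,\alpha}L(h_x,h,\alpha)\ge c\,n^{-2/3}\Big\}\to1.\tag{4}$$

For such a kernel and $|g'|\le1$, the unsharpened estimator has risk at most $h^2+C/(nh)$ on every design when $h\le1$; see (9) below. Hence none of the three sharpened estimators improves on its worst-case rate $n^{-2/3}$. In contrast, the least squares line, which is the local linear fit with infinite bandwidth, has risk $2\sigma^2/n$ in the setting of Theorem 1.

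The designs are simple. Most observations are at $0$, a fraction of order $1/t_n$ is at $d=(t_n/n)^{1/3}$, and of order $1/d$ single points are spread over $[1/2,1]$. A bandwidth below $2d$ interpolates the single points. With a larger bandwidth, the observations at $0$ dominate the fit at $d$, and total sharpening $t_n$ is too little to correct this.

Stability cannot simply be dropped for a fixed number of passes. For $K(x)=(1-x^2)_+$ and the centered design vector $\mathbf x$, expansion as $h\to\infty$ gives $W(I-W)=2\mathbf x\mathbf x^T/(nh^2)+O(h^{-4})$. One pass with the design-dependent value $\alpha_1=nh^2/(2\|\mathbf x\|^2)$ then converges to the least squares line.

The next theorem covers every kernel of Section 2.

**Theorem 2.** *Let $g(x)=x$ on $[0,1/4]$ and $g(x)=0$ on $[1/2,1]$. There is $c>0$, depending only on $K$ and $\sigma$, such that whenever $1\le t\le\kappa n/4$, some design $\mathscr X_n$ satisfies*

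$$\inf_{h,\boldsymbol\alpha}R_Y(h,\boldsymbol\alpha)\ge c\,n^{-2/3}t^{-1/3}.$$

*The infimum is over all $h>0$ and all stable schedules with $T(\boldsymbol\alpha)\le t$.*

The function $g$ may be infinitely differentiable. To guarantee risk $O(n^{-4/5})$ on all designs, one thus needs at least $cn^{2/5}$ passes with parameters in $[0,1]$, and at least $cn^{1/5}$ passes with any stable schedule.

## 4. Exact rates

In this section $K(x)=(1+x^2)^{-3}$, a rescaled Student density with five degrees of freedom. Fix an integer $s\ge2$, and let $\mathscr G_s$ be the set of $g\in C^s[0,1]$ with $\max_{0\le j\le s}\|g^{(j)}\|_\infty\le1$.

We use two stable schedules. The *unit schedule* has $\alpha_1=\dots=\alpha_k=1$, so $T=k+1$. The *Fejér schedule* of order $\ell\ge1$ uses each of the values

$$1/\sin^2(\pi j/\ell),\qquad j=1,\dots,\ell-1,$$

nineteen times. It has $k=19(\ell-1)$ and $T=1+19(\ell^2-1)/3$. The number nineteen is chosen only to shorten the proof.

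**Proposition 1.** *For either schedule, every design, every $0<h\le1$ and every $g\in\mathscr G_s$,*

$$R_Y(h,\boldsymbol\alpha)\le C\Big[\frac{h^2}T+\Big\{\frac h{\log(e/h)}\Big\}^{2s}+\frac{\log(eT)}{nh}\Big],\tag{5}$$

*where $C$ depends only on $s$ and $\sigma$. Moreover, the largest singular value of $I-r(W)$ is bounded by an absolute constant.*

The last assertion verifies the analogue of assumption (A1\*) of Yao and Lee (2009), uniformly in the design and the number of passes.

For a set $\mathscr A$ of schedules, define

$$\mathcal R_n(\mathscr A)=\inf_{h>0,\ \boldsymbol\alpha\in\mathscr A}\ \sup_{\mathscr X_n\in[0,1]^n,\ g\in\mathscr G_s}R_Y(h,\boldsymbol\alpha).$$

Here the parameters are fixed before the design is seen, and no stability assumption is needed.

**Theorem 3.** *For the Student kernel, all sufficiently large $n$ and all $k\ge1$,*

$$\mathcal R_n([0,1]^k)\asymp n^{-2s/(2s+1)}+\Big\{\frac{\log^2(ek)}{n^2k}\Big\}^{1/3},\tag{6}$$

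$$\mathcal R_n(\mathbb R^k)\asymp n^{-2s/(2s+1)}+\Big\{\frac{\log^2(ek)}{n^2k^2}\Big\}^{1/3}.\tag{7}$$

*The constants depend only on $s$ and $\sigma$. The orders are attained by unit and Fejér schedules, respectively, padded with zeros.*

**Corollary 1.** *For the Student kernel, put $t_n^*=n^{2(s-1)/(2s+1)}\log^2n$. Then*

- *$\mathcal R_n([0,1]^{k_n})=O(n^{-2s/(2s+1)})$ if and only if $\liminf k_n/t_n^*>0$;*
- *$\mathcal R_n(\mathbb R^{k_n})=O(n^{-2s/(2s+1)})$ if and only if $\liminf k_n^2/t_n^*>0$.*

For $s=2$ the thresholds are $n^{2/5}\log^2n$ and $n^{1/5}\log n$. By Theorem 2, another kernel, or stable parameters tuned to the design and to $g$, can lower them by at most their logarithmic factors.

## 5. Conclusion

Over arbitrary designs, a better selection rule cannot improve the worst-case rate of the three estimators of Yao and Lee (2009) with a compactly supported kernel. Repeated sharpening of the responses can improve the rate. For a Student kernel and parameters fixed in advance, we have found the exact order of this improvement and shown that sharpening parameters larger than one reduce the required number of passes to its square root.

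Our least favorable designs depend on $n$ and are strongly clustered, so the results do not conflict with good performance on regular designs. We have not determined the corresponding rates for design densities bounded above and below, or for bandwidths that change between passes. It is also open whether another kernel can remove the logarithms in (6) and (7).

## Appendix A. Proofs

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, the design, the bandwidths or the schedule.

We use three classical facts (DeVore and Lorentz, 1993).

- *Markov's inequality:* a polynomial $p$ of degree at most $\nu$ satisfies $\max_{[0,1]}|p'|\le2\nu^2\max_{[0,1]}|p|$.
- *Bernstein's inequality:* such a polynomial satisfies $|p'(0)|\le(\nu/a)\max_{[-a,a]}|p|$ for $a>0$.
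- *Jackson's theorem, for de la Vallée Poussin means:* a $2\pi$-periodic $C^s$ function $g$ is within $C\nu^{-s}\|g^{(s)}\|_\infty$ in supremum norm of a trigonometric polynomial of degree at most $\nu$, whose coefficients are no larger in modulus than those of $g$.

Let $D=\operatorname{diag}(D_i)$ and note that $1\le D_i\le n$. The stochastic matrix $W$ is self-adjoint for $\langle u,v\rangle_D=u^TDv$, so its eigenvalues $\lambda_i$ lie in $[-1,1]$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence

$$nR_Y=\|r(W)\mathbf g\|^2+\sigma^2\|I-r(W)\|_F^2\ge\|r(W)\mathbf g\|^2+\sigma^2\sum_i\{1-r(\lambda_i)\}^2.\tag{8}$$

If an interval of length $h/2$ contains $\nu$ design points, each of them has $D_i\ge\kappa\nu$. The sum of $1/D_i$ over that interval is then at most $1/\kappa$. In particular,

$$\|W\|_F^2\le\sum_iD_i^{-1}\le3/(\kappa h),\qquad0<h\le1.\tag{9}$$

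**Lemma 1.** *For a stable schedule and every real $\lambda\le1$, we have $r(\lambda)\ge1-T\lambda$ and $|1-r(\lambda)|\ge|\lambda|$. If $y\in\mathbb R^n$ satisfies $2T\|y\|_1^2\le\|y\|_D^2$, then $\|r(W)y\|^2\ge\|y\|_D^2/(4n)$.*

**Proof.** Write $r(\lambda)=\prod_{j=0}^k(1-\alpha_j\lambda)$ with $\alpha_0=1$. If $\lambda\le0$, or if all factors lie in $[0,1]$, the first inequality follows by induction on the number of factors. If $T\lambda\ge2$, it follows from $r(\lambda)\ge-1$. In the remaining case exactly one factor, say $1-\alpha_j\lambda$, is negative, and the others lie in $[0,1]$. Then $r(\lambda)\ge1-\alpha_j\lambda\ge1-T\lambda$.

The second inequality follows from the first when $\lambda<0$, and from $|r(\lambda)|\le1-\lambda$ when $\lambda\ge0$.

Finally, the entries of $DW$ lie in $[0,1]$, so the spectral theorem gives

$$\langle y,r(W)y\rangle_D\ge\|y\|_D^2-T\,y^TDWy\ge\|y\|_D^2-T\|y\|_1^2\ge\tfrac12\|y\|_D^2.$$

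Thus $\|r(W)y\|_D\ge\|y\|_D/2$, and it remains to use $D_i\le n$. □

Both lower bounds use a design $\mathscr X(m,d,N)$. It has $m$ points at $d$, one point at each of $1/2+j/(2N)$ for $j=1,\dots,N$, and the remaining $n_0=n-m-N$ points at $0$. We call the distinct locations *sites*, and write $\mathcal J$ for the indices of the $N$ single points.

**Proof of Theorem 1.** Put $a=\kappa^2/60$ and $b=\min\{1/8,\ \kappa a/(128\sigma^2)\}$. Use $\mathscr X(m,d,N)$ with

$$d=(t_n/n)^{1/3},\qquad m=\lfloor an/t_n\rfloor,\qquad N=\lfloor b/d\rfloor.$$

Then $d\to0$, $md^3\to a$ and $Nd\to b$. We take $n$ large throughout, so that in particular $n_0\ge n/2$. Since $1/(nd)=n^{-2/3}t_n^{-1/3}$, it suffices to bound $n$ times each loss below by $c/d$.

Let $\bar{\mathbf Y}$ be obtained by replacing each response by the average at its site. Let $\bar Y_0$ be the average at $0$, and put $y=\bar{\mathbf Y}-\bar Y_0\mathbf 1$. Because $md^2\to\infty$ and $N\to\infty$, the following event has probability tending to one: the average errors at $0$ and at $d$ are at most $d/8$ in absolute value, and

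$$\|\bar{\mathbf Y}-\mathbf g\|^2\le2\sigma^2N,\qquad\sum_{i\in\mathcal J}\varepsilon_i^2\ge\sigma^2N/2.$$

This event involves no tuning parameter, and we work on it. The vector $y$ vanishes at $0$ and takes a value $y_d\in[3d/4,5d/4]$ at $d$. Also $\sum_{i\in\mathcal J}|y_i|=O(N)=o(md)$, so $\|y\|_1\le2my_d$.

*Proof of (3) for $h\ge2d$.* Columns of $W$ that belong to the same site are equal, so $W\mathbf Y=W\bar{\mathbf Y}$. Since $r(0)=1$ and $r(W)\mathbf 1=0$, it follows that $\bar{\mathbf Y}-\tilde{\mathbf g}^Y=r(W)y$. At the site $d$ we have $D_i\ge\kappa n/2$. Therefore

$$\|y\|_D^2\ge\kappa nmy_d^2/2\ge8anmy_d^2\ge2T\|y\|_1^2.$$

Lemma 1 gives

$$\|\bar{\mathbf Y}-\tilde{\mathbf g}^Y\|^2\ge\kappa my_d^2/8\ge\kappa a/(16d).$$

On the other hand, $\|\bar{\mathbf Y}-\mathbf g\|^2\le2\sigma^2b/d\le\kappa a/(64d)$. The triangle inequality yields $nL_Y\ge\kappa a/(64d)$.

*Proof of (3) for $h<2d$.* Each single point is more than $2h$ away from all other design points. Its row of $I-W$, and hence of $r(W)$, is zero. Its fitted value is therefore $Y_i$, and $nL_Y\ge\sigma^2N/2\ge c/d$.

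*Proof of (4) for $h\ge2d$.* The points at $0$ are moved to a position in $[0,\sum_jX_j/n_0]$. This interval is contained in $[0,d]$, since $\sum_jX_j\le2md$ and $m\le n/4$. In the rows of $\widetilde W$ that belong to the site $d$, every entry is therefore at most $2/(\kappa n)$.

The column sums of $W$ are at most $4/\kappa$, because $[X_j-h,X_j+h]$ is a union of four intervals of length $h/2$. Tied points stay tied after sharpening, so

$$\tilde{\mathbf g}-\bar Y_0\mathbf 1=\widetilde W\{(1+\alpha)y-\alpha Wy\}.$$

At the site $d$ we obtain

$$|\tilde g_i-\bar Y_0|\le\frac2{\kappa n}\Big(2+\frac4\kappa\Big)\|y\|_1\le\frac{30md}{\kappa^2n}\le\frac d4.$$

Thus $|\tilde g_i|\le d/2$ there, and $nL\ge md^2/4\ge c/d$.

*Proof of (4) for $h<2d$.* Sharpening leaves the responses $Y_j$, $j\in\mathcal J$, unchanged. The $N$ windows $[X_i-h,X_i+h]$, $i\in\mathcal J$, are disjoint. As the estimator is defined, each window contains the sharpened position of at least one of the $N+2$ sites. At most two windows receive more than one site, and at most two receive the site $0$ or the site $d$.

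For all but at most four $i\in\mathcal J$, we therefore have $\tilde g_i=Y_{\pi(i)}$, where $\pi$ is an injection into $\mathcal J$. By the triangle inequality,

$$(nL)^{1/2}\ge\Big(\sum_{j\in\mathcal J}Y_j^2-4\max_{j\in\mathcal J}Y_j^2\Big)_+^{1/2}-\Big(\sum_{i\in\mathcal J}X_i^2\Big)^{1/2}.$$

The right side involves no tuning parameter. Finite variance implies $\max_{j\in\mathcal J}Y_j^2=o_P(N)$. After division by $N^{1/2}$, the right side thus converges in probability to $(7/12+\sigma^2)^{1/2}-(7/12)^{1/2}>0$. □

**Proof of Theorem 2.** Use $\mathscr X(m,d,N)$ with

$$d=\tfrac14(t/n)^{1/3},\qquad m=\lfloor\kappa n/(4t)\rfloor,\qquad N=\lfloor n/4\rfloor.$$

Then $m\ge\kappa n/(8t)$, $N\ge n/8$ and $n_0\ge n/2$. The vector $\mathbf g$ equals $d$ at the site $d$ and vanishes elsewhere.

If $h\ge2d$, then $\|\mathbf g\|_D^2\ge\kappa nmd^2/2\ge2t\|\mathbf g\|_1^2$. Lemma 1 gives

$$R_Y\ge\kappa md^2/(8n)\ge\kappa^2d^2/(64t),$$

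which has the required order.

If $h<2d$, then $h<1/2$. Monotonicity gives $K(u)\le(\int K)/(2u)$ for $u>0$. For $i\in\mathcal J$, it follows that

$$D_i\le1+2Nh\int K+nK\{1/(4h)\}\le C(1+nh).$$

Divide $[1/2,1]$ into at most $2/h$ intervals of length at most $h/2$. By the Cauchy–Schwarz inequality, at least $\max(N,N^2h/2)$ pairs $(i,j)\in\mathcal J^2$ satisfy $|X_i-X_j|\le h/2$. By (8) and Lemma 1,

$$nR_Y\ge\sigma^2\operatorname{tr}(W^2)=\sigma^2\sum_{i,j}\frac{K^2\{(X_i-X_j)/h\}}{D_iD_j}\ge\frac{cn}{1+nh}\ge\frac cd.$$

The last step uses $nd\ge1/4$. □

From now on $K(x)=(1+x^2)^{-3}$. The next three lemmas prepare the proof of Proposition 1. They adapt two standard devices: conjugation by a spatial weight (Combes and Thomas, 1973), and a functional calculus based on the polynomial growth of $e^{\mathrm iuB}$ in a Banach algebra (Dixmier, 1960).

Put $z_j=X_j/h$, $Z=\operatorname{diag}(z_j)$ and $S=D^{1/2}WD^{-1/2}$. For a complex $n\times n$ matrix $A$, define

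$$A^\circ=D^{-1/2}AD^{1/2},\qquad\partial A=ZA-AZ,\qquad\|A\|_*=\sum_{l=0}^4\|\partial^lA\|/l!.$$

The map $A\mapsto A^\circ$ is multiplicative, fixes diagonal matrices and sends $S$ to $W$. The map $\partial$ multiplies the $(i,j)$ entry by $z_i-z_j$ and obeys the Leibniz rule.

**Lemma 2.** *For every design and every $A$,*

$$\|A^\circ\|\le C\|A\|_*,\qquad\|A^\circ\|_F\le C(\|A\|_F+\|\partial^3A\|_F).$$

**Proof.** Let $D(x)=\sum_jK(x-z_j)$, so that $D(z_i)=D_i$. From $1+(u+v)^2\le2(1+u^2)(1+v^2)$ we get

$$D(x)/D(x')\le8\{1+(x-x')^2\}^3.\tag{10}$$

Applying (10) to each entry proves the second bound. It also shows that

$$\int\{1+(z-x)^2\}^{-4}D(x)^{-1}\,dx\asymp D(z)^{-1}.$$

With $V_x=\{Z-(x+\mathrm i)I\}^{-1}$, we therefore have, for every vector $w$,

$$\|D^{-1/2}w\|^2\asymp\int\|V_x^4w\|^2D(x)^{-1}\,dx.\tag{11}$$

Comparison of entries shows that $V_x^4AV_x^{-4}=\sum_{l=0}^4\binom4l(-V_x)^l\partial^lA$. Since $\|V_x\|\le1$, this gives $\|V_x^4Aw\|\le24\|A\|_*\|V_x^4w\|$. By (11), $\|D^{-1/2}Aw\|\le C\|A\|_*\|D^{-1/2}w\|$, which is the first bound. □

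We next use the Fourier representation

$$K(x)=\int e^{\mathrm iux}\varphi(u)\,du,\qquad\varphi(u)=\tfrac1{16}(3+3|u|+u^2)e^{-|u|}.$$

For $u>0$, the functions $16e^u\varphi^{(l)}(u)$, $l=1,\dots,5$, are

$$-u-u^2,\qquad u^2-u-1,\qquad3u-u^2,\qquad u^2-5u+3,\qquad-u^2+7u-8.$$

Hence $\varphi$ has a Lipschitz fourth derivative on $\mathbb R$. Moreover $|\varphi'|\le\varphi$, and $|\varphi^{(l)}|\le3\varphi$ almost everywhere for $l\le5$. It follows that

$$|\varphi^{(l)}(u-\eta)-\varphi^{(l)}(u)|\le3|\eta|e^{|\eta|}\varphi(u),\qquad0\le l\le4.\tag{12}$$

Let $v_u$ be the vector with entries $D_j^{-1/2}e^{\mathrm iuz_j}$, and put $S[f]=\int f(u)v_uv_u^*\,du$. Then $S=S[\varphi]$ is positive semidefinite, so $0\le S\le I$. Integration by parts gives $\partial S[f]=\mathrm iS[f']$ for the functions used below. If $|f|\le M\varphi$, the Cauchy–Schwarz inequality gives $|v^*S[f]w|\le M\|S^{1/2}v\|\,\|S^{1/2}w\|$. Thus

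$$|f|\le M\varphi\quad\Longrightarrow\quad S[f]=S^{1/2}ES^{1/2}\ \text{ for some }E\text{ with }\|E\|\le M.\tag{13}$$

In particular $\|S\|_*\le C$, and so $\|W\|\le C$ by Lemma 2.

**Lemma 3.** *Let $T\ge1$, $0<h\le1$ and $B=(I+TS)^{-1}$. For real $\omega$, let $\mathbf e_\omega$ have entries $e^{\mathrm i\omega X_j}$. Then*

(a) $\|B\|_*\le C$;

(b) $\|B^\circ(I-W)\mathbf e_\omega\|\le C(n/T)^{1/2}h|\omega|e^{h|\omega|}$;

(c) $\|(I-B)^\circ\|_F^2\le C\log(eT)/h$.

**Proof.** For $1\le l\le4$, put $H_l=TB^{1/2}(\partial^lS)B^{1/2}$. By (13) and $TSB=I-B$, we have $H_l=(I-B)^{1/2}E_l(I-B)^{1/2}$ with $\|E_l\|\le3$. So $\|H_l\|\le3$ and $\|H_l\|_F^2\le9\operatorname{tr}(I-B)$.

Now $\partial B=-TB(\partial S)B$. By induction, $\partial^lB$ is a fixed linear combination of the products $B^{1/2}H_{l_1}\cdots H_{l_p}B^{1/2}$ with $l_1+\dots+l_p=l$. This proves (a), and also

$$\|(\partial^lB)S^{1/2}\|\le CT^{-1/2}\quad(0\le l\le4),\qquad\|\partial^3B\|_F^2\le C\operatorname{tr}(I-B).\tag{14}$$

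For (b), put $\eta=h\omega$ and $G=e^{\mathrm i\eta Z}$. Since $Gv_u=v_{u+\eta}$,

$$\Delta:=GSG^{-1}-S=S[\varphi(\cdot-\eta)-\varphi].$$

From $W\mathbf 1=\mathbf 1$ and $\mathbf e_\omega=G\mathbf 1$ we get $(I-W)\mathbf e_\omega=\Delta^\circ\mathbf e_\omega$. The Leibniz rule and (12)–(14) give $\|B\Delta\|_*\le CT^{-1/2}|\eta|e^{|\eta|}$. Now apply Lemma 2 and $\|\mathbf e_\omega\|=n^{1/2}$.

For (c), note that $\|I-B\|_F^2\le\operatorname{tr}(I-B)$. By Lemma 2 and (14), it suffices to bound this trace. Partition $[0,1/h]$ into at most $3/h$ intervals of length at most $1/2$. Let $\Pi$ be the orthogonal projection onto the vectors with entries $D_j^{-1/2}f(z_j)$, where $f$ is a polynomial of degree less than $p$ on each interval. Its rank is at most $3p/h$.

Taylor expansion at the midpoints, together with (9), gives

$$\|(I-\Pi)v_u\|^2\le Ch^{-1}(|u|/4)^{2p}/(p!)^2.$$

Also $\int u^{2p}\varphi(u)\,du\le(2p+2)!\le Cp^24^p(p!)^2$. Hence $\operatorname{tr}\{(I-\Pi)S\}\le Cp^24^{-p}/h$. As $I-B\le I$ and $I-B\le TS$,

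$$\operatorname{tr}(I-B)\le3p/h+CTp^24^{-p}/h.$$

Take $p=\lceil\log_2(2T)\rceil$. □

**Lemma 4.** *For a unit or Fejér schedule with total $T$, and $B$ as in Lemma 3, there are matrices $A_1,A_2$ with $\|A_1\|_*+\|A_2\|_*\le C$ such that*

$$q(S)=A_1B,\qquad I-q(S)=A_2(I-B).$$

**Proof.** We first show that

$$|q^{(l)}(\lambda)|\le CT^l(1+T\lambda)^{-13},\qquad0\le\lambda\le1,\quad0\le l\le6.\tag{15}$$

For the unit schedule with $k\ge13$, the left side is at most $T^l(1-\lambda)^{k-6}\le T^le^{-T\lambda/2}$. The finitely many smaller $k$ affect only $C$.

For the Fejér schedule, consider the polynomial $F$ of degree $\ell-1$ defined by

$$F(\sin^2\theta)=\{\sin(\ell\theta)/(\ell\sin\theta)\}^2.$$

It has $F(0)=1$ and $F'(0)=-(\ell^2-1)/3$. Its zeros, with multiplicity, are $\sin^2(\pi j/\ell)$ for $1\le j<\ell$. Thus $q=F^{19}$ and $T\asymp\ell^2$. On $[0,1]$,

$$0\le F(\lambda)\le\min\{1,1/(\ell^2\lambda)\}\le C/(1+T\lambda),$$

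which also confirms stability. Markov's inequality gives $|F^{(l)}|\le(2\ell^2)^l$. For $l\le6$, every term in the Leibniz expansion of $q^{(l)}$ keeps at least thirteen undifferentiated factors. This proves (15).

Change variables to $\beta=1/(1+T\lambda)$. Its range $[1/(1+T),1]$ contains the spectrum of $B$. Put

$$\Phi_1(\beta)=\frac{q(\lambda)}\beta,\qquad\Phi_2(\beta)=\frac{1-q(\lambda)}{1-\beta}.$$

Since $d/d\beta=-T^{-1}(1+T\lambda)^2\,d/d\lambda$, inequality (15) gives

$$|\Phi_1^{(l)}(\beta)|\le C(1+T\lambda)^{2l+1-13}\le C,\qquad0\le l\le6.$$

The value $\Phi_2(\beta)$ is the average over $[\beta,1]$ of the derivative of $x\Phi_1(x)$. So $\Phi_2$ and its first five derivatives are also bounded.

Continue each function by its Taylor polynomials at the endpoints, and multiply by a fixed smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. This produces $2\pi$-periodic extensions with uniformly bounded $C^5$ norms. By Parseval's identity and the Cauchy–Schwarz inequality, their Fourier coefficients satisfy $\sum_j|a_j|(1+|j|)^4\le C$.

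Finally, $e^{\mathrm iuB}$ is unitary for real $u$, and

$$\partial e^{\mathrm iuB}=\mathrm i\int_0^ue^{\mathrm ivB}(\partial B)e^{\mathrm i(u-v)B}\,dv.$$

Iterating this identity and using Lemma 3(a) gives $\|e^{\mathrm iuB}\|_*\le C(1+|u|)^4$. Summing the Fourier series shows that $A_1=\Phi_1(B)$ and $A_2=\Phi_2(B)$ have the stated bounds. □

**Proof of Proposition 1.** By Lemmas 2–4, the matrices $A_1^\circ$, $A_2^\circ$ and $q(W)=A_1^\circ B^\circ$ have bounded spectral norms. So does $W$. Hence $\|r(W)\|\le C$, which proves the assertion on singular values.

For the variance, write

$$I-r(W)=A_2^\circ(I-B)^\circ+q(W)W.$$

Lemma 3(c) and (9) give $\|I-r(W)\|_F^2\le C\log(eT)/h$.

For the bias, extend $g$ to a $2\pi$-periodic function with bounded $C^s$ norm. Jackson's theorem gives $g_\nu(x)=\sum_{|j|\le\nu}c_je^{\mathrm ijx}$ with $\|g-g_\nu\|_\infty\le C\nu^{-s}$. Since $s\ge2$, we also have $\sum_jj^4|c_j|^2\le C$. Using $r(W)=A_1^\circ B^\circ(I-W)$ and Lemma 3(b), we find

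$$n^{-1/2}\|r(W)\mathbf g\|\le C\nu^{-s}+ChT^{-1/2}\sum_{|j|\le\nu}|jc_j|e^{h|j|}.$$

By the Cauchy–Schwarz inequality, the square of the last sum is at most

$$C\sum_{j=1}^\nu j^{-2}e^{2hj}\le C(1+he^{2h\nu}),$$

where we split the sum at $j=1/h$. Take $\nu=\lceil\log(e/h)/(2h)\rceil$. Then $he^{2h\nu}\le e^3$, and (5) follows from the identity in (8). □

**Proof of Theorem 3.** Put

$$\rho_n=n^{-2s/(2s+1)},\qquad\psi_n(t)=\{\log^2(et)/(n^2t)\}^{1/3}.$$

Let $t=k$ in the case of (6) and $t=k^2$ in the case of (7). We must show that the order is $\rho_n+\psi_n(t)$. With $t_n^*$ as in Corollary 1, we have $\psi_n(t_n^*)\asymp\rho_n$, and $\psi_n(t)\le C\rho_n$ for $t\ge t_n^*$.

*Upper bound.* Choose a unit or Fejér schedule, respectively, of length at most $k$ with $T\asymp\min(t,t_n^*)$, and pad it with zeros. Let $h=\{T\log(eT)/n\}^{1/3}$. Then $h\le Cn^{-1/(2s+1)}\log n$. For large $n$ we thus have $h\le1$, and the middle term in (5) is at most $C\rho_n$. The other two terms both equal $\psi_n(T)$, which is at most $C\{\rho_n+\psi_n(t)\}$.

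For the lower bound, fix $h$ and $\boldsymbol\alpha$, and let $R^*$ be the supremum of the risk over designs and $\mathscr G_s$.

*Step 1: $R^*\ge c\rho_n$.* This is the usual random-sign argument. Distribute the observations as evenly as possible over $N=\lceil n^{1/(2s+1)}\rceil$ equispaced sites. Let $u_1,\dots,u_N$ be the indicator vectors of the sites, normalized to unit length. Sums of disjoint bumps in $\mathscr G_s$ realize every pattern of values $\pm cN^{-s}$ at the sites, and each site has at least $cN^{2s}$ observations. Averaging (8) over the patterns gives

$$nR^*\ge c\sum_{l=1}^N\big\{\|r(W)u_l\|^2+\|u_l-r(W)u_l\|^2\big\}\ge cN.$$

It now suffices to prove

$$R^*\ge c\min\{\psi_n(t),1/t\}.\tag{16}$$

Indeed, if $t\le t_n^*$ then $t\log(et)\le n$ for large $n$, so the minimum is $\psi_n(t)$. If $t>t_n^*$, Step 1 is enough.

*Step 2: designs with two sites.* Place $n_0=\lceil n/2\rceil$ points at $0$ and $n_1=\lfloor n/2\rfloor$ points at $d\in(0,1]$. Then $n_0n_1\ge2n^2/9$. Put $w=K(d/h)$. On vectors that are constant on each site, $W$ has the eigenvalues $1$ and

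$$\lambda(d)=1-\frac{n_1w}{n_0+n_1w}-\frac{n_0w}{n_1+n_0w}=\frac{n_0n_1(1-w^2)}{(n_0+n_1w)(n_1+n_0w)}.$$

Since $1-K(x)\le3x^2$, these expressions give

$$w\le1-\lambda(d)\le3w,\qquad\tfrac29(1-w^2)\le\lambda(d)\le3d^2/h^2.\tag{17}$$

Take $g(x)=x$. Then $r(W)\mathbf g=r\{\lambda(d)\}(\mathbf g-\mu\mathbf 1)$ for some constant $\mu$, and $\|\mathbf g-\mu\mathbf 1\|^2\ge n_0n_1d^2/n$. Therefore

$$R^*\ge\tfrac29\,d^2\,r\{\lambda(d)\}^2,\qquad0<d\le1.\tag{18}$$

We have $1-K(x)^2\ge x^2/2$ for $|x|\le1$. By (17) and continuity, $\lambda(d)$ thus takes every value in $(0,\lambda_0]$, where $\lambda_0=\min(1,h^{-2})/9$. Next,

$$\max_{0\le\lambda\le\lambda_0}\lambda r(\lambda)^2\ge c\lambda_0/t.$$

For $\boldsymbol\alpha\in[0,1]^k$, this follows from Lemma 1 at $\lambda=\lambda_0/(k+1)$. For $\boldsymbol\alpha\in\mathbb R^k$, apply Bernstein's inequality on $|x|\le\lambda_0^{1/2}$ to $xr(x^2)$, which has degree at most $2k+3$ and derivative one at zero. Combining the last display with (17) and (18), we obtain

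$$R^*\ge c\min(h^2,1)/t.\tag{19}$$

Put $d_0=(18R^*)^{1/2}$, and let $c_0\in(0,1/3]$ be an absolute constant chosen in Step 4. If $h\ge c_0$ or $d_0\ge c_0$, then $R^*\ge c/t$ and (16) holds. So assume $h,d_0<c_0$. By (18), $|r\{\lambda(d)\}|\le1/2$ for $d_0\le d\le1$. By (17) and continuity,

$$|r(\lambda)|\le\tfrac12\qquad\text{whenever}\qquad3K(1/h)\le1-\lambda\le K(d_0/h).\tag{20}$$

We shall find a design with many eigenvalues in this range.

*Step 3: equispaced designs.* Let $\delta>0$ satisfy $\delta h\le1/3$. Take $N=\min\{n,\lceil1/(\delta h)\rceil\}$ sites at spacing $\delta h$, and distribute the observations as evenly as possible. The site counts $n_i$ differ by at most a factor of two.

On vectors that are constant on each site, $W$ acts as the stochastic matrix $W_N$ with entries $n_jK\{(i-j)\delta\}/D_i$. Its eigenvalues $\lambda_1,\dots,\lambda_N$ lie in $[0,1]$. For an absolute constant $C_1$ they satisfy

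$$\frac1N\sum_i(1-\lambda_i)\ge\frac{K(\delta)}3,\qquad\max_i(1-\lambda_i)\le C_1K(\delta).\tag{21}$$

For the first bound, each site has a neighbor, so every diagonal entry of $I-W_N$ is at least $K(\delta)/3$. The second bound is trivial for $\delta\le1$. For $\delta>1$ it follows from Gershgorin's theorem and $\sum_{l\ge1}K(l\delta)\le CK(\delta)$.

By (21), at least $N/(6C_1)$ indices satisfy

$$1-\lambda_i\ge K(\delta)/6\ge3K(1/h).\tag{22}$$

The last inequality holds because $K(\delta)/K(1/h)\ge(h^2+\delta^2h^2)^{-3}\ge(9/2)^3$.

When $\delta\le1$ we also have

$$\min_i\lambda_i\ge e^{-\pi/\delta}/6.\tag{23}$$

To see this, let $K_N$ have entries $K\{(i-j)\delta\}$. Restricting the Fourier integral to $|u|\le\pi/\delta$ gives

$$v^TK_Nv=\int\Big|\sum_jv_je^{\mathrm ij\delta u}\Big|^2\varphi(u)\,du\ge\frac{2\pi}\delta\varphi(\pi/\delta)\|v\|^2\ge\frac{e^{-\pi/\delta}}\delta\|v\|^2.$$

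The matrix $W_N$ is similar to $UK_NU$, where $U^2=\operatorname{diag}(n_i/D_i)$. Since $D_i/n_i\le2(1+\delta^{-1}\int K)\le6/\delta$, inequality (23) follows.

*Step 4: choice of the spacing.* Put $\xi=h/d_0$ and $\xi_0=(18e^\pi)^{1/2}$. By (19), $\xi\le Ct^{1/2}$.

If $\xi\ge\xi_0$, take $\delta=\pi/\log(\xi^2/18)\le1$. Then (23) gives $\lambda_i\ge3/\xi^2\ge1-K(1/\xi)$ for all $i$.

If $\xi<\xi_0$, take $\delta=C_2/\xi$, where the absolute constant $C_2\ge1$ satisfies $\{C_2^2/(1+\xi_0^2)\}^3\ge C_1$. Then (21) gives $1-\lambda_i\le C_1K(\delta)\le K(1/\xi)$ for all $i$.

Set $c_0=1/(3C_2)$. In both cases $\delta h\le\max(h,C_2d_0)\le1/3$, as Step 3 requires. In both cases we also have

$$\delta\xi\le Ct^{1/2}/\log(et).\tag{24}$$

All the eigenvalues counted in (22) now lie in the range (20), so (8) gives $R^*\ge cN/n$. If $N=n$, then (16) holds. Otherwise $R^*\ge c/(n\delta h)=c/(n\delta\xi d_0)$. By the definition of $d_0$ and (24),

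$$(R^*)^{3/2}\ge\frac c{n\delta\xi}\ge\frac{c\log(et)}{nt^{1/2}}=c\,\psi_n(t)^{3/2}.$$

This proves (16). □

**Proof of Corollary 1.** By Theorem 3, the rate $\rho_n$ is attained if and only if $\psi_n(t)=O(\rho_n)$, with $t=k_n$ or $t=k_n^2$ respectively. This means that $t/\log^2(et)\ge cn^{2(s-1)/(2s+1)}$ for large $n$. That inequality forces $\log(et)\ge c\log n$, and hence $t\ge ct_n^*$. Conversely, $t\ge ct_n^*$ implies $\psi_n(t)=O(\rho_n)$. □
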